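# An exact limit on the speed of systems consolidation in nonlinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In systems consolidation, an early site learns from errors and then teaches a late site. Alemi, Aksay and Goldman showed, for linear circuits, that this process is stable if the late site learns no faster than the early one. Their condition was only sufficient. We find the exact worst-case limit for smooth nonlinear networks that learn a fixed task by gradient-type plasticity, with all inputs interleaved. If both sites are such networks, consolidation is guaranteed exactly when $\sqrt{\alpha_{\max}}-\sqrt{\alpha_{\min}}<1$, where $\alpha_{\max}$ and $\alpha_{\min}>0$ are the extreme ratios of late to early learning rates. In the worst case over late-site networks, the original condition is therefore also necessary. Beyond it, a two-weight network with an exactly quadratic loss can diverge exponentially from an open set of states, without noise. We then allow any early rule that has finite speed and fading memory and that fully corrects constant errors. For parallel modules using such a rule, the worst-case limit is the reciprocal of one number, the lag of the rule. For linear rules without overshoot, the lag is the area under the learning curve.

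## I. INTRODUCTION

Many memories are acquired in one brain area and later stored in another [1,2]. The second area often receives no error signal and must learn from the output of the first. Its learning changes the errors that train the first area, so the two form a feedback loop.

Alemi, Aksay and Goldman [3] proposed that the stability of this loop limits the speed of consolidation. Their basic model has an early weight with learning rate $\eta_1$, a late weight with rate $\eta_2$, and an error signal corrupted by at most a fraction $\mu$ of its size. A Lyapunov function guarantees stability when

$$\eta_2\le(1-\mu)\eta_1. \tag{1}$$

They expected the same principle to apply to nonlinear networks.

Their analysis leaves open whether Eq. (1) is a real limit. It is only a sufficient condition. Without perturbations, their basic model reduces to a damped oscillator and converges at every ratio of learning rates. The analysis also concerns one early learning rule, and a better rule might remove the constraint.

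Here we show that the limit is real when the late site may be a nonlinear network. Throughout, the task is fixed, its inputs are interleaved, and the late site uses gradient-type plasticity. By an *exact limit* we mean a threshold below which every network in a stated class consolidates and above which some network in the class fails. In our three theorems, the failing networks learn their tasks exponentially fast when given the true error, so the failure is caused by the two-stage architecture.

We first find the stability boundary when both sites are nonlinear networks, and deduce that Eq. (1) is exact. We next show that exceeding it can cause unbounded growth. Finally, we find the limit for every early rule that has finite speed and fading memory and corrects constant errors. No such rule whose output changes at a rate of at most $\eta_1$ times the error has a limit above $\eta_1$.

## II. RESULTS

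### A. Model for consolidation into a nonlinear network

The task consists of finitely many inputs, interleaved rapidly compared with plasticity. We stack the responses to all inputs in a vector in $\mathbb R^n$, whose desired value is $y$.

A *network* is a map $F:\mathbb R^N\to\mathbb R^n$ from weights $\theta$ to responses, with a bounded and Lipschitz Jacobian $J(\theta)$. The late site is a network, and the early site adds a correction $f$ to its output. The consolidation error and the behavioral error are

$$g=F(\theta)-y,\qquad e=f+g.$$

Consolidation *succeeds* if $f\to0$ and $g\to0$.

Each late weight changes according to the correlation between its effect on the output and the early correction:

$$\dot\theta=\eta_2J^\top f,\qquad\text{so that}\qquad \dot g=K_2f,\quad K_2=\eta_2JJ^\top . \tag{2}$$

We say that the network is *taught by* $f$. The matrix $K_2$ is its tangent kernel [4], with the learning rate included. The *speed* of the late site is $\sup_\theta\|K_2(\theta)\|$.

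A network is *nondegenerate* if $K_2\succeq aI$ at all weights, for some $a>0$. Direct gradient descent, $\dot g=-K_2g$, then converges exponentially from every initial state.

The early rule of Ref. [3] is the perturbed delta rule

$$\dot f=-\eta_1(e+\xi),\qquad|\xi|\le\mu|e|,\qquad 0\le\mu<1. \tag{3}$$

Their basic model with unit input is the case $n=N=1$, $F(\theta)=\theta$, which has speed $\eta_2$.

### B. Exact stability boundary for two nonlinear sites

#### 1. Theory

Let the early site also be a network, with output $f$ and kernel $K_1$, taught by $-e$. Then

$$\dot f=-K_1e,\qquad\dot g=K_2f. \tag{4}$$

Both kernels change during learning. Suppose that

$$a_jI\preceq K_j\preceq b_jI,\qquad 0<a_j\le b_j,\qquad j=1,2. \tag{5}$$

The extreme ratios of learning rates are $\alpha_{\max}=b_2/a_1$ and $\alpha_{\min}=a_2/b_1$.

**Theorem 1.** *(a) If*

$$\sqrt{\alpha_{\max}}-\sqrt{\alpha_{\min}}<1, \tag{6}$$

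*then every solution of Eq. (4) converges exponentially to $f=g=0$. This holds in every dimension and for all measurable symmetric $K_1(t),K_2(t)$ obeying Eq. (5).*

*(b) If Eq. (6) fails, there are two networks obeying Eq. (5) at all weights that have a solution with periodic outputs and constant, nonzero $|e|$ and $|g|$. Each network has two outputs and at most three weights.*

*Proof.* (a) Choose $\ell\ge0$ with $\sqrt{\alpha_{\max}}-1<\ell<\sqrt{\alpha_{\min}}$, and put $u=1+\ell$. We add one term to the Lyapunov function of Ref. [3]:

$$L=\tfrac12|e|^2+\tfrac12|g|^2+u\ell|f|^2.$$

Define $X=(e+\ell f)/(u+\ell)$ and $Y=(e-uf)/(u+\ell)$, so that

$$f=X-Y,\qquad e=uX+\ell Y,\qquad g=\ell X+uY. \tag{7}$$

Equation (4) gives $\dot L=(e+g)\cdot K_2f-(e+2u\ell f)\cdot K_1e$. Here

$$e+g=(u+\ell)(X+Y),\qquad e+2u\ell f=(u+\ell)(uX-\ell Y).$$

The kernels are symmetric, so the cross terms cancel:

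$$\dot L=-(u+\ell)\left[X\cdot(u^2K_1-K_2)X+Y\cdot(K_2-\ell^2K_1)Y\right].$$

Since $u^2a_1>b_2$ and $a_2>\ell^2b_1$, we have $\dot L\le-cL$ for some $c>0$.

(b) Lowering $b_1,b_2$ continuously to $a_1,a_2$ takes the left side of Eq. (6) to zero. We may therefore assume that it equals 1. Put $\ell=\sqrt{a_2/b_1}$ and $u=\sqrt{b_2/a_1}=1+\ell$. Identify $\mathbb R^2$ with $\mathbb C$, and set

$$X=\sqrt{b_1\ell}\,\exp(i\omega t),\qquad Y=-i\sqrt{a_1u}\,\exp(i\omega t),\qquad\omega=\sqrt{a_1b_1u\ell}.$$

Then $X\perp Y$, $\dot X=-b_1\ell Y$ and $\dot Y=a_1uX$. Define $f,e,g$ by Eq. (7). They have constant nonzero norms and satisfy

$$\dot f=-a_1e-(b_1-a_1)\ell Y,\qquad\dot g=a_2f+(b_2-a_2)X.$$

It remains to find networks that produce these signals. If $a_j=b_j$, a linear network serves at site $j$. Otherwise, apply Lemma 1 of Appendix A. At the early site take $r=-e$ and $v=-(b_1-a_1)\ell Y$. At the late site take $r=f$, $v=(b_2-a_2)X$ and $y=0$. In both cases $r\cdot v$ is a positive constant and $|v|^2=(b_j-a_j)\,r\cdot v$, as the lemma requires. ∎

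For these signals, the curve in Lemma 1 is a circle traversed at constant speed. Each site in part (b) is thus a linear pathway together with at most one cosine-tuned neuron whose preferred direction is plastic.

**Corollary 1.** *With the early rule (3), consolidation succeeds for every nondegenerate network of speed at most $\kappa$, every allowed perturbation and every initial state if and only if $\kappa\le(1-\mu)\eta_1$.*

*Proof.* Any $\xi$ with $|\xi|\le\mu|e|$ equals $\nu e$ for a symmetric matrix $\nu$ with $\|\nu\|\le\mu$: take a scaled reflection or a multiple of the identity. Hence Eq. (3) is equivalent to $\dot f=-K_1(t)e$ with $a_1=(1-\mu)\eta_1$ and $b_1=(1+\mu)\eta_1$. Put $b_2=\kappa$. If $\kappa\le a_1$, Eq. (6) holds for every $a_2>0$. If $\kappa>a_1$, it fails for small $a_2$. ∎

#### 2. Intuition for instability

The following heuristic explains the threshold and is not used in any proof. When $g$ drifts slowly, the unperturbed delta rule trails it by a time $\tau=1/\eta_1$, so $e\approx\tau\dot g$. Substituting $f=e-g$ in Eq. (2) gives

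$$(I-\tau\eta_2J^\top J)\,\dot\theta\approx-\eta_2\nabla_\theta\tfrac12|g|^2.$$

This is gradient descent with reduced friction, and the friction can become negative once the speed exceeds $1/\tau$.

In a linear network, the affected directions are also those in which the loss is most sharply curved. Motion along them is fast, and the approximation breaks down. A nonlinear network can instead move its output slowly along a curved level set of the loss. The trailing correction then keeps pushing it forward. If the path spirals gently outward, the correction pushes the network uphill.

#### 3. Unbounded growth

To make this precise, take $\theta\in\mathbb C$, $y=0$ and

$$F(\theta)=\theta\exp\!\left[\tfrac{iM}{2}\log(1+M|\theta|^2)\right]. \tag{8}$$

This map rotates each circle about the origin, so it is a bijection. Its loss is exactly $\frac12|\theta|^2$, and direct gradient descent is $\dot\theta=-\eta_2\theta$.

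Let the early rule be $\dot f=-ke$. This is Eq. (3) without noise if $k=\eta_1$, and with $\xi=-\mu e$ if $k=(1-\mu)\eta_1$.

**Theorem 2.** *Let $\kappa>k$, and let $\mathcal C$ be a compact set of states $(g,f)$ with $g\ne0$ and $\operatorname{Im}(f/g)>0$. For all large $M$, there is a rate $\eta_2$ at which the network (8) is nondegenerate, has speed at most $\kappa$, and makes $|e|$ and $|g|$ grow exponentially from every state in $\mathcal C$.*

*Proof.* Choose time units with $k=1$. Fix $\kappa_0\in(1,\kappa)$ and put $\eta_2=\kappa_0/M^2$. Let $\rho=|\theta|=|g|$. In the radial and tangential frames at $\theta$ and $g$,

$$J=\begin{pmatrix}1&0\\B&1\end{pmatrix},\qquad B=\frac{M^2\rho^2}{1+M\rho^2}.$$

The matrix $JJ^\top$ has determinant 1 and trace at most $M^2+2$. This gives nondegeneracy and, for large $M$, the speed bound. The second derivatives of $F$ are bounded.

Write $\zeta=f/g=p+iq$ and $\dot g/g=\lambda+i\omega$. Then

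$$\lambda=\eta_2(p+Bq),\qquad\omega=\eta_2[Bp+(1+B^2)q],\qquad\dot\zeta=-1-\zeta-(\lambda+i\omega)\zeta.$$

Let $\rho_0=\frac12\min_{\mathcal C}|g|$. As $M\to\infty$, both $M\lambda$ and $\omega$ converge to $\kappa_0q$, uniformly for $\rho\ge\rho_0$ and bounded $\zeta$. The limiting equations are

$$\dot p=-1-p+\kappa_0q^2,\qquad\dot q=-q(1+\kappa_0p). \tag{9}$$

They have the equilibrium $p_0=-1/\kappa_0$, $q_0=\sqrt{\kappa_0-1}/\kappa_0$. The function

$$V=\tfrac12(p-p_0)^2+\tfrac12q^2-q_0^2\log q$$

has compact sublevel sets in the half-plane $q>0$ and satisfies $\dot V=-(p-p_0)^2$. By LaSalle's principle, the equilibrium attracts the whole half-plane. Its linearization has trace $-1$ and determinant $2(\kappa_0-1)>0$. It therefore lies inside a closed ellipse $\mathcal D\subset\{q>q_0/2\}$ on whose boundary the field (9) points strictly inward.

By compactness, the solutions of Eq. (9) starting from $\mathcal C$ lie in a compact subset of the interior of $\mathcal D$ at a common time $T$. For large $M$, Gronwall's inequality places the true $\zeta(T)$ in $\mathcal D$ as well. Up to that time $\rho$ changes by a factor $\exp[O(T/M)]$, so it stays above $\rho_0$.

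On the region $\{\zeta\in\mathcal D,\ \rho\ge\rho_0\}$, for large $M$, the true field points inward on $\partial\mathcal D$ and $\lambda\ge\kappa_0q_0/(4M)$. The region is thus forward invariant, and $|g|$ grows exponentially in it. So does $|e|=|1+\zeta||g|\ge q_0|g|/2$. ∎

The set $\mathcal C$ may have nonempty interior and may contain states arbitrarily close to perfect behavior, $f=-g$.

### C. Lyapunov function theory for general early learning rules

We now allow the early rule to be nonlinear and to contain delays or internal variables. The early site consists of any number of identical *modules*. Each corrects its own block of outputs and has its own measurable perturbation $\nu(t)$, with values in a fixed set.

A *rule* is a time-invariant map from the past of a module's $g$ and $\nu$ to its present output $f$. It is defined for bounded continuous histories of $g$. A rule driven by $e=f+g$ takes this form once its own feedback loop is solved. We make three assumptions.

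* **A1 (finite speed).** For each $R$ there is a $C_R$ such that, as long as $|g|\le R$ has always held, $f$ is bounded by $C_R$ and is $C_R$-Lipschitz in time.
* **A2 (fading memory [5]).** For all $R,\epsilon>0$ there are $T,\delta>0$ with the following property. If two histories bounded by $R$ differ by at most $\delta$ and share the same perturbation during the last $T$ time units, their outputs differ by at most $\epsilon$.
* **A3 (complete correction).** If $g$ has always been constant, then $e=0$, whatever the perturbation.

A *drift* is a locally Lipschitz signal $g$ that is constant for $t\le0$. The *lag* of the rule is

$$\tau=\sup\frac{\int_0^Te\cdot\dot g\,dt}{\int_0^T|\dot g|^2\,dt}, \tag{10}$$

where the supremum is over drifts, perturbations and times $T$ with nonzero denominator. The lag is a property of a single module and does not involve the late site. Appendix B shows that $0<\tau\le\infty$.

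Late plasticity, Eq. (2), begins at $t=0$. The earlier history of $g$ may be any Lipschitz signal that is constant in the remote past. If it is constant throughout, the circuit starts *from rest*: the early site has learned the task and behavior is perfect.

**Theorem 3.** *Let the early rule satisfy A1–A3.*

*(a) Suppose $\kappa\tau<1$. For any number of modules, any perturbations, any target and any network of speed at most $\kappa$, every solution on $[0,\infty)$ has bounded $f$ and $g$, and satisfies $e\to0$ and $J^\top g\to0$. If the network is nondegenerate, consolidation succeeds.*

*(b) Suppose $\kappa\tau>1$. For some finite number of modules and some perturbations, a nondegenerate network of speed at most $\kappa$ has a solution that starts from rest and satisfies $\liminf_{t\to\infty}|e|>0$.*

*Proof.* (a) Take

$$L(t)=\tfrac12|g|^2+\int_{-\infty}^t\left(\tau|\dot g|^2-e\cdot\dot g\right)dt'.$$

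The integral is nonnegative, by Eq. (10) applied to each module. For $t>0$, Eq. (2) gives $f\cdot\dot g=|\dot\theta|^2/\eta_2$ and $|\dot g|^2\le\kappa|\dot\theta|^2/\eta_2$. Hence

$$\dot L=\tau|\dot g|^2-f\cdot\dot g\le-(1-\kappa\tau)\,|\dot\theta|^2/\eta_2.$$

Thus $g$ is bounded and $\dot\theta$ is square integrable. By A1, $f$ is bounded and Lipschitz, and therefore so is $\dot\theta=\eta_2J^\top f$. A square integrable Lipschitz function tends to zero, so $\dot\theta\to0$ and $\dot g\to0$.

Comparing the recent history of $g$ with a constant history, A2 and A3 give $e\to0$. Then $J^\top g=J^\top e-\dot\theta/\eta_2\to0$. Nondegeneracy implies $g\to0$, and hence $f\to0$.

(b) Fix $\kappa_0<\kappa$ with $\kappa_0\tau>1$, and define

$$W=\kappa_0f\cdot\dot g-|\dot g|^2.$$

This quantity is additive over modules. We construct signals whose total $W$ stays above a positive constant, and then a network that generates them.

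*Step 1: a positive average.* Lemma 2 of Appendix A provides, for one module, a smooth signal $g^\circ$ and a perturbation $\nu^\circ$ with a common period $P$, for which $W^\circ$ has positive mean. The response $f^\circ$ is periodic by time invariance. Since $g^\circ\cdot\dot g^\circ$ has mean zero, $e^\circ$ cannot vanish identically.

*Step 2: positivity at all late times.* The Riemann sums

$$\frac1m\sum_{j=1}^mW^\circ(t+jP/m),\qquad\frac1m\sum_{j=1}^m|e^\circ(t+jP/m)|^2$$

converge uniformly in $t$ to positive constants as $m\to\infty$. Fix $m$ so that both have positive lower bounds. Give module $j$ the signals

$$g_j(t)=g^\circ(\max(t,0)+jP/m),\qquad\nu_j(t)=\nu^\circ(t+jP/m).$$

Each module starts from rest, and $f_j(t)-f^\circ(t+jP/m)\to0$ by A2. Hence $\sum_jW_j$ and $\sum_j|e_j|^2$ have positive lower bounds after some time $T_1$. On $[0,T_1]$, the sum $\sum_jW_j$ is bounded.

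*Step 3: positivity from the start.* For a unit vector $\hat n$, consider another module with

$$g_*(t)=\left[1-\epsilon+\epsilon\exp(-\max(t,0))\right]\hat n.$$

For sufficiently small $\epsilon<\kappa_0/4$, A2 and A3 give $|f_*+\hat n|\le\frac12$ at all times. Therefore $W_*\ge\frac14\kappa_0\epsilon\exp(-t)$ for $t\ge0$. After adding enough copies of this module, the combined signals satisfy $W\ge\delta$ on $[0,\infty)$ for some $\delta>0$.

*Step 4: the network.* On $[0,\infty)$, the combined $f$ and $\dot g$ are bounded and Lipschitz. For sufficiently small $a\in(0,\kappa-\kappa_0)$, the signal $v=\dot g-af$ therefore obeys

$$\kappa_0f\cdot v-|v|^2\ge\delta/2.$$

Apply Lemma 1 with $r=f$, $x=g$ and $b=a+\kappa_0$, and take $y=0$. The resulting network has its kernel between $aI$ and $\kappa I$, and it produces $g$ when taught by $f$. By construction, $f$ is the early site's response to $g$. The pair solves the closed loop, and Step 2 gives $\liminf|e|>0$. ∎

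### D. The lag of specific learning rules

Theorem 3 reduces the speed limit to a property of the early site. The following values are derived in Appendix B.

**Proposition 1.** *Consider rules satisfying A1–A3.*

1. *If, under some perturbation, $|\dot f|\le k|e|$ for all drifts, then $\tau\ge1/k$. The delta rule (3) attains this bound, with $\tau=1/[(1-\mu)\eta_1]$.*
2. *Let $f(t)=-\int_0^\infty h(s)g(t-s)\,ds$, where the scalar kernel $h$ is integrable, has bounded variation and has integral 1. Suppose the learning curve $E(t)=1-\int_0^th$ is integrable. Then*
$$\tau=\sup_\omega\int_0^\infty E(t)\cos\omega t\,dt.$$
*In particular, $\tau\ge\int_0^\infty E$, with equality if $E\ge0$.*
3. *If $f$ does not depend on the last $t_d$ time units of $g$, then $\tau\ge t_d/2$.*
4. *If $|\dot f|$ has a bound independent of $g$, then $\tau=\infty$.*

By item 1, no rule in this class improves on the delta rule without changing its output faster for a given error. By item 4, strictly saturating plasticity leaves no positive speed that is safe for all networks and all sizes of error.

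The threshold also appears in a single rectified linear neuron. This example uses a continuum of inputs, so we check it directly. Let $x$ be uniform on the unit circle, let the response be $\max(\theta\cdot x,0)$, and use the mean square norm on responses. Then $J^\top J=I/4$ for $\theta\neq0$, so the speed is $\kappa=\eta_2/4$. Take the constant target 1, which the neuron can fit only approximately. Use a rule from item 2 with $h\ge0$, so that $\tau=\int sh(s)\,ds$.

For weights $\theta,\theta'$ at an angle $\vartheta\in[0,\pi]$, with $\hat\theta=\theta/|\theta|$, integration over the circle gives

$$\langle x\,1_{\theta\cdot x>0}\rangle=\frac{\hat\theta}\pi,\qquad\langle x\,1_{\theta\cdot x>0}\max(\theta'\cdot x,0)\rangle=\frac{(\pi-\vartheta)\theta'+|\theta'|\sin\vartheta\,\hat\theta}{4\pi}.$$

Put $\vartheta=\arccos(\cos\omega s)$. The rotation $\theta=\rho\exp(i\omega t)$, with $\omega\ne0$, solves Eq. (2) exactly when

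$$1=\kappa\int_0^\infty h(s)\Big(1-\frac\vartheta\pi\Big)\frac{\sin\omega s}\omega\,ds,\qquad 4=\rho\int_0^\infty h(s)\left[(\pi-\vartheta)\cos\vartheta+\sin\vartheta\right]ds.$$

The second integral is positive and determines $\rho$. The first is continuous in $\omega$ and smaller than $\tau$. It tends to $\tau$ as $\omega\to0$ and to zero as $\omega\to\infty$. A solution in which the neuron's tuning rotates uniformly forever therefore exists if and only if $\kappa\tau>1$.

## III. DISCUSSION

The condition of Alemi, Aksay and Goldman is the exact worst-case speed limit for consolidation into nonlinear networks. Theorem 1 explains why their noise-free scalar model has no limit: there $\alpha_{\max}=\alpha_{\min}$, so Eq. (6) always holds. Theorem 3 shows that the limit is set by the lag of the early site, and that a Lyapunov function certifies stability at every speed below it.

This suggests a measurement. If early learning is linear and does not overshoot, its normalized error curve, recorded with late plasticity blocked, has area $\tau$. A circuit that reliably consolidates at a speed above $1/\tau$ must rely on special structure in its late site or on a mechanism outside our model.

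Other theories attribute slow consolidation to interference and memory capacity [1,6], or to a tradeoff between speed and accuracy [2]. Work on two-stage learning in songbirds shows that the teaching signal should be matched to the student's plasticity [7]. The constraint found here arises for a single task and needs no noise.

Several of our tools come from control theory. For constant scalar $K_1$, Theorem 1(a) is an instance of the circle criterion [8]. Theorem 3(a) is a dissipativity argument [9]. Converse passivity theorems show that related conditions are necessary for stability against broad classes of input-output operators [10]. Nonlinearities have been fitted through periodic signals to destabilize linear plants [11], and Kharitenko and Scherer [12] used parallel copies of a linear plant to make a stability test exact. Steps 2 and 4 of our proof are related to these ideas. Here the early rule may be nonlinear, and the destabilizing element must be an autonomous, nondegenerate network following Eq. (2).

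With the noise-free delta rule, the model is gradient descent-ascent on $-f\cdot g(\theta)-\frac12|f|^2$. Recent work shows that such dynamics can fail to converge under Polyak–Łojasiewicz conditions [13], and finds the necessary timescale ratio up to constants for a broader class of games [14]. Theorem 1 gives the exact boundary for consolidation dynamics.

Our limits are worst-case, and a particular network may be stable above them. Theorem 3(b) exhibits one failing solution of a network built for the given rule. We have proved failure on an open set of states only for the delta rule, and the case $\kappa\tau=1$ is undecided for general rules. We have not treated slowly changing inputs, early sites that leave a constant error uncorrected, or the recurrent activity of a neural integrator.

## APPENDIX A: LEMMAS

**Lemma 1 (realization by a network).** *Let $0<a<b$ and $x,r:[0,\infty)\to\mathbb R^n$, with $\dot x$ and $r$ bounded and Lipschitz. Put $v=\dot x-ar$, and suppose*

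$$\inf_t\,r\cdot v>0,\qquad|v|^2\le(b-a)\,r\cdot v.$$

*Then some network with $n+1$ weights, whose kernel lies between $aI$ and $bI$ everywhere, has output $x(t)$ when taught by $r(t)$ from zero initial weights.*

*Proof.* We may take the learning rate to be 1, since replacing $F(\theta)$ by $F(\theta/\sqrt\eta)$ handles a rate $\eta$.

The function $s(t)=\int_0^t(r\cdot v)^{1/2}dt'$ is a bi-Lipschitz bijection of $[0,\infty)$. Define a curve by $\gamma(s(t))=x(0)+\int_0^tv\,dt'$. Its derivative

$$\gamma'(s(t))=\frac{v}{(r\cdot v)^{1/2}}$$

is Lipschitz in $s$ and obeys $|\gamma'|^2\le b-a$. Extend $\gamma$ to $s<0$ with the same two properties, for example along its tangent. For $z\in\mathbb R^n$, set

$$F(s,z)=\gamma(s)+\sqrt a\,z.$$

The kernel is $aI+\gamma'\gamma'^\top$, which has the stated bounds. With $z(t)=\sqrt a\int_0^tr\,dt'$, we have $\dot s=\gamma'\cdot r$ and $\dot z=\sqrt a\,r$. These are the learning equations, and $F(s(t),z(t))=x(t)$. ∎

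**Lemma 2 (closing a drift into a cycle).** *Assume A1–A3 and $\kappa_0\tau>1$. Then there are a smooth signal $g$ and a perturbation, with a common period, for which $\kappa_0f\cdot\dot g-|\dot g|^2$ has positive mean.*

*Proof.* Since $g\cdot\dot g$ has mean zero over a period, we may work with $W'=\kappa_0e\cdot\dot g-|\dot g|^2$. By Eq. (10), some drift $g^1$, perturbation $\nu^1$ and time $T_0$ give $A=\int_0^{T_0}W'dt>0$. Let $\Delta=|g^1(T_0)-g^1(0)|$.

For $H>0$, let $g=g^1$ on $[-H,T_0]$. Hold $g$ constant for a further time $H$, and then return it linearly to $g^1(0)$ in time $H$. Use $\nu^1$ on this whole interval, and extend both signals periodically. The resulting $g$ is bounded independently of $H$.

Let $H\to\infty$. By A2, the response on $[0,T_0]$ converges uniformly to the response to $g^1$, so the contribution of this interval tends to $A$. The constant stretches contribute nothing. At each point of the return, $g$ has moved with speed at most $\Delta/H$ throughout the preceding time $H$. By A2 and A3, $\sup|e|\to0$ on the return. Its contribution has size at most $\kappa_0\Delta\sup|e|+\Delta^2/H$, which tends to zero.

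Fix $H$ so that the integral over one period is positive, and mollify $g$. The mollified signals converge uniformly, and their derivatives converge in $L^2$ over a period. Their responses converge uniformly by A2. The integral therefore stays positive for a sufficiently narrow mollifier. ∎

## APPENDIX B: CALCULATION OF LAGS

*Positivity, and items 3 and 4.* From rest, move $g$ a distance $\Delta$ at constant velocity in time $T$. By A3, $e(t)=[g(t)-g(0)]+[f(t)-f(0)]$. Equation (10) gives

$$\tau\ge\frac T2-\frac T\Delta\max_{0\le t\le T}|f(t)-f(0)|.$$

For $\Delta=1$ and small $T$, this is positive by A1. For item 3, take $T=t_d$, so that $f$ does not move. For item 4, let $\Delta\to\infty$ and then $T\to\infty$.

*Item 1.* Some drift produces $e(t_0)\ne0$, since $e\equiv0$ would force $f$, and hence $g$, to be constant. Fix $\lambda>k$ and a small $\epsilon>0$. Put $t_j=t_0+j\epsilon$, and continue the drift with $\dot g=\lambda e(t_j)$ on $[t_j,t_{j+1})$.

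On this interval $|\dot e|\le\lambda|e(t_j)|+k|e|$. Gronwall's inequality gives $|e-e(t_j)|\le C\epsilon|e(t_j)|$, where $C$ depends only on $\lambda$ and $k$. For small $\epsilon$,

$$|e(t_{j+1})|\ge[1+\lambda\epsilon-k\epsilon(1+C\epsilon)]\,|e(t_j)|\ge|e(t_j)|.$$

Thus $\int|\dot g|^2dt$ diverges, while $e\cdot\dot g\ge(1-C\epsilon)|\dot g|^2/\lambda$ after $t_0$. It follows that $\tau\ge(1-C\epsilon)/\lambda$. Let $\epsilon\to0$ and then $\lambda\to k$.

For the delta rule, put $k=(1-\mu)\eta_1$ and write $\dot f=-\eta_1(I+\nu)(f+g)$ with $\|\nu\|\le\mu$. This linear equation contracts at rate at least $k$, and its bounded solution satisfies A1–A3. Moreover,

$$\frac d{dt}\frac{|e|^2}2\le e\cdot\dot g-k|e|^2\le\frac{|\dot g|^2}k-e\cdot\dot g.$$

Integrating from rest gives $\tau\le1/k$. The perturbation $\nu=-\mu I$ gives $|\dot f|=k|e|$, so equality holds.

*Item 2.* The conditions on $h$ imply A1–A3. For a drift, $e(t)=\int_0^\infty E(s)\dot g(t-s)\,ds$. Set $\dot g=0$ after $T$, which does not affect the ratio in Eq. (10). By Plancherel's theorem, that ratio is the average of $\int_0^\infty E(t)\cos\omega t\,dt$, weighted by the power spectrum of $\dot g$. This gives the upper bound. Long sinusoidal segments concentrate the spectrum at any chosen $\pm\omega$, which gives the lower bound. If $E\ge0$, the supremum is attained at $\omega=0$. ∎

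## REFERENCES

[1] J. L. McClelland, B. L. McNaughton and R. C. O'Reilly, Why there are complementary learning systems in the hippocampus and neocortex, Psychol. Rev. **102**, 419 (1995).

[2] B. J. Bhasin, J. L. Raymond and M. S. Goldman, Synaptic weight dynamics underlying memory consolidation, Proc. Natl. Acad. Sci. USA **121**, e2406010121 (2024).

[3] A. Alemi, E. R. F. Aksay and M. S. Goldman, A Lyapunov theory demonstrating a fundamental limit on the speed of systems consolidation, arXiv:2402.01605.

[4] A. Jacot, F. Gabriel and C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks, Adv. Neural Inf. Process. Syst. **31** (2018).

[5] S. Boyd and L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. **32**, 1150 (1985).

[6] A. Roxin and S. Fusi, Efficient partitioning of memory systems and its importance for memory consolidation, PLoS Comput. Biol. **9**, e1003146 (2013).

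[7] T. Teşileanu, B. Ölveczky and V. Balasubramanian, Rules and mechanisms for efficient two-stage learning in neural circuits, arXiv:1608.08040.

[8] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Parts I and II, IEEE Trans. Autom. Control **11**, 228 and 465 (1966).

[9] J. C. Willems, Dissipative dynamical systems, Part I, Arch. Ration. Mech. Anal. **45**, 321 (1972).

[10] S. Z. Khong and A. van der Schaft, The converse of the passivity and small-gain theorems for input-output maps, arXiv:1707.00148.

[11] P. Seiler and J. Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, arXiv:2009.02468.

[12] A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.

[13] J.-C. Mourrat, PL conditions do not guarantee convergence of gradient descent-ascent dynamics, arXiv:2602.16517.

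[14] J. Ha, Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games, arXiv:2610.07814.
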